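# Incoherence Forces Instability in Overcomplete Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates for supervised sparse coding combine a property of the dictionary, incoherence, with a property of the input, the encoder gap. We ask whether a good enough dictionary can make the gap unnecessary, and find that the opposite happens. For every overcomplete dictionary that recovers all $k$-sparse codes, a perturbation along a single atom, $\sqrt k$ times smaller than the code, can switch off every active atom. In particular, mutual coherence $\mu$ forces the Lasso encoder to have Lipschitz constant at least $\sqrt{(1-\mu)/(2\mu)}$. The bound $\sqrt k$ is optimal up to a factor $\sqrt2$. The instability also reaches the labels: for every restricted isometry with redundancy at least two, a random linear classifier has, with high probability, inputs of large margin that a small perturbation reverses. Conversely, a gap $\tau$ protects the code up to a radius of order $\tau/\sqrt\mu$, compared with the known $\tau/2$. We obtain a stability bound that holds at every radius and is tight up to a constant.

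## 1 Introduction

Since the discovery of adversarial examples (Szegedy et al., 2014), much work has gone into classifiers whose robustness can be proved. The usual route is to show that a representation moves little when its input is perturbed, and to compare this movement with a margin. Supervised sparse coding (Mairal et al., 2012) is one of the few models with a learned representation where this can be done precisely. It applies a linear classifier to the Lasso code $\varphi(x)$ of the input in a dictionary $D$.

For this model, Sulam, Muthukumar and Arora (2020, Lemma 5.2) proved that

$$\|\varphi(x+v)-\varphi(x)\|_2\le \frac{\|v\|_2}{\sqrt{1-\eta_s}}\qquad\text{whenever }\ \|v\|_2<\frac{\tau_s(x)}{2}. \tag{1}$$

Here $\eta_s$ is a restricted isometry constant. The *encoder gap* $\tau_s(x)$ measures how far all but $s$ atoms are from becoming active.

The condition on the gap looks removable. An orthonormal dictionary has a 1-Lipschitz encoder. Overcompleteness alone is no obstacle either: three unit vectors at $120^\circ$ in each of $d/2$ orthogonal planes give $3d/2$ atoms and a $\sqrt2$-Lipschitz encoder. That dictionary has coherence $1/2$, and one might expect less coherent ones to do better. *Is there a highly incoherent overcomplete dictionary whose encoder is stable at all inputs?*

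Our first contribution is a negative answer with the optimal rate. The Lipschitz constant of every overcomplete dictionary is at least the square root of the sparsity level it recovers. This needs no randomness in the dictionary, and one atom beyond a basis is enough. When there are at least $2d$ atoms, we show further that the instability changes the decisions of all but an exponentially small fraction of linear classifiers.

Our second contribution determines what a positive gap provides. With $\eta_{s+t}$ in place of $\eta_s$, the bound (1) holds up to the radius $2\tau_s(x)\sqrt{t/\eta_{s+t}}$. Beyond that radius the code moves at most quadratically, and examples match this up to a constant.

## 2 Preliminaries and Background

Let $D\in\mathbb R^{d\times p}$ have rank $d$ and unit-norm columns $D_j$, called atoms. It is *overcomplete* if $p>d$. For $\lambda>0$, the encoder and the binary predictor are

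$$\varphi(x)=\arg\min_z\ \tfrac12\|x-Dz\|_2^2+\lambda\|z\|_1,\qquad f_w(x)=\langle w,\varphi(x)\rangle .$$

We write $L(D)$ for the Euclidean Lipschitz constant of $\varphi$ on $\mathbb R^d$. By scaling, it does not depend on $\lambda$. To place inputs in the unit ball we use the threshold

$$\lambda_0=\frac{\beta}{2\sqrt p},\qquad \beta=\min_{\|r\|_2=1}\|D^Tr\|_2 .$$

For a tight frame, $\lambda_0=1/(2\sqrt d)$.

**Main Assumption.** Like Sulam et al. (2020), we assume that the minimizer is unique for every $x$. This holds when the atoms are in general position (Tibshirani, 2013), and hence for almost every dictionary with $d\geq2$.

**Incoherence and encoder gap.** The restricted isometry (RIP) constant $\eta_s$ is the least $\eta$ such that $\big|\|Dz\|_2^2-\|z\|_2^2\big|\le\eta\|z\|_2^2$ for all $z$ with at most $s$ non-zeros. The mutual coherence is $\mu=\max_{i\ne j}|\langle D_i,D_j\rangle|$, and $\eta_s\le(s-1)\mu$. For $s<p$, the encoder gap is

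$$\tau_s(x)=\max_{|I|=p-s}\ \min_{j\in I}\ \big(\lambda-|\langle D_j,x-D\varphi(x)\rangle|\big).$$

**Witnesses.** Call $r\in\mathbb R^d$ a *witness* for $z\in\mathbb R^p$ if $\|D^Tr\|_\infty\le1$ and $\langle D_j,r\rangle=\operatorname{sign}(z_j)$ whenever $z_j\neq0$. The optimality conditions of the Lasso read

$$\varphi(x)=z\iff x=Dz+\lambda r\ \text{ for some witness } r \text{ for } z. \tag{2}$$

Every witness has norm at most $\sqrt p/\beta$. Thus $\|\lambda r\|_2\le1/2$ when $\lambda\le\lambda_0$.

**Obstructions and recovery order.** A sign vector $\sigma\in\{0,\pm1\}^p$ is *accessible* if it has a witness. Write $\sigma'\preceq\sigma$ if $\sigma'$ is obtained from $\sigma$ by setting some entries to zero. This operation preserves accessibility. An *obstruction* is an inaccessible sign vector that is minimal for $\preceq$.

The *recovery order* $k$ of an overcomplete $D$ is the largest integer such that all sign vectors with at most $k$ non-zeros are accessible. By linear programming duality, it is the largest sparsity at which $\ell_1$ minimization recovers every code (see Donoho, 2005). We have $k\ge1$, because $D_j$ is a witness for $e_j$. Two further facts will be used.

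* **(F1)** *An overcomplete dictionary has an obstruction with exactly $k+1$ non-zeros, and none with fewer.* It suffices to exhibit one inaccessible vector. If $Dh=0$ and $h\ne0$, a witness $r$ for $\operatorname{sign}(h)$ would give $0=\langle Dh,r\rangle=\|h\|_1$.
* **(F2)** *An accessible $\sigma$ has at most $d$ non-zeros.* Otherwise its support carries a kernel vector $h\neq0$. For small $\epsilon$, both $\sigma$ and $\sigma+\epsilon h$ would then be minimizers at $D\sigma+\lambda r$, where $r$ is a witness for $\sigma$.

**A running example.** A Gaussian dictionary with $p=2d$ normalized columns has, with high probability, $\eta_s\le1/2$ for some $s\asymp d$, together with $\|D\|_2\asymp1$ and $\lambda_0\asymp d^{-1/2}$ (Foucart and Rauhut, 2013, Chapter 9). We call these scalings the *proportional regime*.

## 3 Prior Work

The encoder gap was introduced by Mehta and Gray (2013). Sulam et al. (2020) used it to prove (1), and Muthukumar and Sulam (2023) extended the approach to sparse local Lipschitz predictors. These certificates require a set of inactive atoms to remain inactive, which ties the radius to $\lambda$. Ours allows any atom to enter the support. Its proof combines a source-condition estimate of the kind used by Grasmair et al. (2011) with Maurey's sampling argument, as in the transfer principle of Oliveira (2016).

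Berk et al. (2023) bound the local Lipschitz constant of the Lasso through singular values of submatrices selected by the input. Luther and Seung (2022) observed sensitive sparse codes on images. Chaudhry et al. (2026a) attribute the instability of $\ell_1$ coding to high coherence. Chaudhry et al. (2026b) study Hoffman constants, a different measure of conditioning, and note that an incoherence condition need not make them dimension-free. Closest in spirit to our lower bound is Bellec (2025), who turns the failure of basis pursuit into unbounded Lasso risk for Gaussian designs. We know of no earlier lower bound that applies to every overcomplete dictionary and grows as the dictionary becomes more incoherent.

Accessible sign vectors are studied by Schneider and Tardivel (2022). Obstructions are the analogue of Batyrev's (1991) primitive collections in toric geometry, and Lemma 4.4 below resembles his primitive relations. What we need in addition is a lower bound on all coefficients and a witness common to both sides of the relation. The conditioning step for random classifiers uses the monotonicity behind Harris's (1960) inequality.

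## 4 Instability without an encoder gap

Our main result says that a small change to the input can replace the whole support of its code.

**Theorem 4.1 (Incoherence forces instability).** *Let $D$ be overcomplete with recovery order $k$, and let $\lambda>0$. There are an input $x$ and a multiple $v$ of one atom such that $\varphi(x)$ has exactly $k$ non-zeros and*

$$\operatorname{supp}\varphi(x)\cap\operatorname{supp}\varphi(x+v)=\emptyset,\qquad \|v\|_2\le\frac{\|\varphi(x)\|_2}{\sqrt k}.$$

*If $\lambda\le\lambda_0$, one can take $x$ and $x+v$ in the unit ball, with $\|\varphi(x)\|_2=1/(4\|D\|_2)$. Moreover, for every $s\ge2$,*

$$L(D)^2\ \ge\ k\ \ge\ \max\left\{\frac{1-\mu}{2\mu},\ \frac{(s-1)(1-\eta_s)}{4\eta_s}-1\right\}. \tag{3}$$

The second inequality in (3) is a recovery guarantee of classical type (Donoho and Elad, 2003; Foucart and Rauhut, 2013). The first turns every such guarantee into a lower bound on sensitivity. For example, if $\eta_s\le1/2$, then (1) gives the constant $\sqrt2$ near inputs with a gap, while the global constant is at least of order $\sqrt s$. The vulnerable code is itself sparse enough to lie within the range of exact recovery.

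The statement about the unit ball does need an upper bound on $\lambda$. For $\|x\|_2\le1$ the residual has norm at most one, so its squared correlations with any $s+1$ atoms sum to at most $1+\eta_{s+1}$. Hence

$$\tau_s(x)\ge\lambda-\sqrt{\frac{1+\eta_{s+1}}{s+1}} .$$

When this is positive and $\eta_s<1$, applying (1) along segments shows that $\varphi$ is $(1-\eta_s)^{-1/2}$-Lipschitz on the ball. In the proportional regime, the Lipschitz constant on the ball is therefore $O(1)$ for $\lambda\ge C/\sqrt d$ and $\Omega(\sqrt d)$ for $\lambda\le c/\sqrt d$, with constants $c,C>0$.

A classifier could still be nearly orthogonal to the unstable direction of Theorem 4.1. The next result shows that very few classifiers avoid all such directions.

**Theorem 4.2 (Almost every classifier is affected).** *There are absolute constants $c,C>0$ with the following property. Let $p\ge2d$, $\eta_s\le1/2$ and $\lambda\le\lambda_0$, and draw $w\sim N(0,I_p/p)$. With probability at least $1-Ce^{-cs}$, we have $\|w\|_2\le2$, and there are $x$ and $x+v$ in the unit ball such that*

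$$f_w(x)\ge c\sqrt{s/p},\qquad f_w(x+v)\le-c\sqrt{s/p},\qquad \|v\|_2\le1/\sqrt s .$$

The dictionary here is fixed and arbitrary, and only $w$ is random. If the gap condition were dropped from (1), the resulting certificate would overstate the robust radius at $x$ by a factor $\Omega(s/\sqrt p)$. In the proportional regime, a constant margin is reversed by a perturbation of norm $O(d^{-1/2})$.

Some classifiers do escape. If $w=D^Tu$, then $f_w$ is $\|u\|_2$-Lipschitz, because $x\mapsto D\varphi(x)$ is nonexpansive. However, no classifier stays stable once its weights are slightly randomized.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, fix any $w_0\in\mathbb R^p$ and $\epsilon>0$. With probability at least $1-Ce^{-cs}$, the Lipschitz constant of $f_{w_0+\epsilon w}$ on the unit ball exceeds $c\,\epsilon s/\sqrt p$.*

Both theorems rest on the following lemma, which converts any obstruction into two disjoint codes of nearby inputs.

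**Lemma 4.4 (Exchange).** *Let $\sigma$ be an obstruction with support $S$. There are $i\in S$, vectors $a,b\in\mathbb R^p$ and $r\in\mathbb R^d$ such that:*

1. *$a$ has support $S\setminus\{i\}$, with $\sigma_ja_j\ge1$ there, and $b$ vanishes on $S$;*
2. *$Db=Da+\sigma_iD_i$;*
3. *$r$ is a witness for both $a$ and $b$;*
4. *$\big|\|b\|_1-\|a\|_1\big|\le1$.*

Each atom of an obstruction is kept out of the support by the others. We choose $i$ to be the one kept out by the largest amount, and this choice forces every coefficient of $a$ to be at least one in magnitude.

Theorem 4.1 follows by applying the lemma to a smallest obstruction. For Theorem 4.2 we select an obstruction among the large entries of $w$, so that $a$ is aligned with $w$. The main work is to show that the selection cannot align $b$ with $w$ to the same degree. The proofs are in Appendix B.

## 5 Robustness Certificate

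We now consider inputs that have a gap. For a multiclass classifier with weights $W_1,W_2,\dots$ that predicts the label $y$ at $x$, put

$$\rho_x=\min_{j\ne y}\langle W_y-W_j,\varphi(x)\rangle,\qquad c_W=\max_{i\ne j}\|W_i-W_j\|_2 .$$

**Theorem 5.1 (Certificate beyond the gap).** *Let $s,t\ge1$, and let $\eta\in(0,1)$ satisfy $\eta\ge\eta_{s+t}$. Suppose that $\tau_s(x)>0$ and $\rho_x>0$, and set*

$$R=2\tau_s(x)\sqrt{t/\eta},\qquad \nu_0=\rho_x\sqrt{1-\eta}\,/c_W .$$

*Then the label predicted at $x+v$ is $y$ whenever $\|v\|_2<\min\{\nu_0,\sqrt{\nu_0R}\}$.*

Sulam et al. (2020, Theorem 5.1) certify the radius $\min\{\tau_s(x)/2,\ \rho_x\sqrt{1-\eta_s}/c_W\}$, which never exceeds $\lambda/2$. Theorem 5.1 removes this ceiling, at the price of $t$ further atoms in the RIP constant. Any computable upper bound can serve as $\eta$. For instance, if $(2s-1)\mu<1$, then $t=s$ and $\eta=(2s-1)\mu$ give $R\ge\tau_s(x)\sqrt{2/\mu}$.

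The certificate follows from a stability bound with no restriction on the perturbation, proved in Appendix C.

**Lemma 5.2 (Stability at every radius).** *Let $s,t,\eta,R$ be as above, with $\tau_s(x)>0$. For every $v\in\mathbb R^d$,*

$$\|\varphi(x+v)-\varphi(x)\|_2\le\frac{\|v\|_2}{\sqrt{1-\eta}}\,\max\Big\{1,\frac{\|v\|_2}{R}\Big\}. \tag{4}$$

To compare this with Section 4, take the proportional regime with $\lambda=\lambda_0$ and $s,t\asymp d$ such that $\eta_{s+t}\le1/2$. An input with constant normalized margin and a gap comparable to $\lambda$ now has a certified radius of constant order, where (1) gives $O(d^{-1/2})$. By Theorem 4.2, almost every classifier on the same dictionary also has inputs with constant margin whose true robust radius is $O(d^{-1/2})$. The margin therefore does not determine robustness without information about the gap.

## 6 Examples

Two families show that the rates above cannot be improved. Both are verified in Appendix D.

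**Proposition 6.1 (Tightness of Theorem 4.1).** *Let $d$ be even, and let the $d+1$ atoms be the vertices of a regular simplex centered at the origin. Then the encoder is unique, $k=d/2$, $\mu=1/d$, and*

$$L(D)\le\sqrt{2k}=\mu^{-1/2}.$$

Thus, among overcomplete dictionaries of recovery order $k$, the best Lipschitz constant lies between $\sqrt k$ and $\sqrt{2k}$. Orthogonal sums of the case $d=2$ give the example in the introduction.

**Proposition 6.2 (Tightness of Lemma 5.2).** *Let $1\le s\le t$, $n\ge2(s+t)$ and $K\ge2$. There is an overcomplete dictionary with*

$$\eta:=\eta_{s+t}=\frac{(1-K^{-2})(s+t-1)}{n-1}<\frac12,$$

*and there are $x,v$ with $K/2\le\|v\|_2/R\le2K$, such that the left side of (4) is at least one sixth of the right side.*

The radius $R$, including its dependence on $\eta$, and the quadratic growth beyond it are thus optimal up to constants.

## 7 Conclusion

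No incoherent overcomplete dictionary makes the encoder gap unnecessary. Incoherence multiplies the radius protected by a gap by about $\mu^{-1/2}$, and it forces the worst-case sensitivity up to at least the same order.

Our lower bounds concern worst-case inputs, and do not say how often a data distribution comes near them. Two other questions remain open. The tight example in Proposition 6.1 has only one redundant atom, and $L(D)$ may have to be much larger when $p\ge2d$. We also do not know whether every stable classifier must have its weights close to the row space of $D$.

## Broader Impact

This work is theoretical. It cautions against treating an incoherence penalty or a large margin as evidence of robustness, and it supplies a certificate that can be checked input by input.

---

# Supplementary Material

## A Restricted isometry for dense vectors

The first inequality below is a form of the transfer principle of Oliveira (2016). The second leaves $s$ coordinates out of the $\ell_1$ term. We write $h_I$ for $h$ with its entries outside $I$ set to zero.

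**Lemma A.1.** *Let $n\ge2$ and $\eta\ge\eta_n$. For every $h\in\mathbb R^p$,*

$$\big|\|Dh\|_2^2-\|h\|_2^2\big|\le\eta\|h\|_2^2+\frac{\eta}{n-1}\|h\|_1^2. \tag{5}$$

*If $n=s+t$ with $s,t\ge1$, and $|I|=p-s$, then also*

$$(1-\eta)\|h\|_2^2\le\|Dh\|_2^2+\frac{2\eta}{t}\|h_I\|_1^2. \tag{6}$$

*Proof.* Let $q$ be either of the two quadratic forms

$$q(z)=\eta\|z\|_2^2\pm\big(\|Dz\|_2^2-\|z\|_2^2\big).$$

It is nonnegative on $n$-sparse vectors, and $q(e_j)=\eta$ because the atoms have unit norm.

For $g\ne0$, let $Y$ equal $\|g\|_1\operatorname{sign}(g_j)e_j$ with probability $|g_j|/\|g\|_1$. Then $\mathbb EY=g$ and $\mathbb Eq(Y)=\eta\|g\|_1^2$. If $\bar Y$ is the average of $m$ independent copies of $Y$, then for any fixed $u$,

$$\mathbb E\,q(u+\bar Y)=q(u+g)+\frac1m\big(\eta\|g\|_1^2-q(g)\big).$$

Take $u=0$ and $m=n$. The left side is nonnegative, so $q(g)\ge-\eta\|g\|_1^2/(n-1)$. The two choices of sign give (5).

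If $h_I=0$, then (6) is immediate. Otherwise take the plus sign, $g=h_I$, $u=h-h_I$ and $m=t$. The vector $u+\bar Y$ is $n$-sparse, so

$$q(h)\ge-\frac1t\big(\eta\|g\|_1^2-q(g)\big)\ge-\frac{\eta}{t}\cdot\frac{n}{n-1}\|g\|_1^2\ge-\frac{2\eta}{t}\|g\|_1^2 .$$

This is (6). ∎

## B Instability

### B.1 The exchange lemma

*Proof of Lemma 4.4.* After changing the signs of some atoms, we may assume that $\sigma_j=1$ on $S$.

For $l\in S$, let $F_l$ be the set of witnesses for $\sigma-e_l$. It is compact, and it is nonempty because $\sigma$ is minimal. Let $r_l$ maximize $\langle D_l,\cdot\rangle$ over $F_l$, and write

$$\langle D_l,r_l\rangle=1-\delta_l .$$

Since $\sigma$ is inaccessible, $0<\delta_l\le2$. Choose $i\in S$ with the largest $\delta_i$, and put $r=r_i$.

Deleting the constraint $|\langle D_i,\cdot\rangle|\le1$ from $F_i$ leaves the polyhedron

$$F'=\big\{r':\ \langle D_l,r'\rangle=1\ \text{ for } l\in S\setminus\{i\},\quad |\langle D_j,r'\rangle|\le1\ \text{ for } j\notin S\big\}.$$

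The point $r$ also maximizes $\langle D_i,\cdot\rangle$ over $F'$. Otherwise, a short step from $r$ toward a better point of $F'$ would give a value in $(1-\delta_i,1)$. The new point would lie in $F_i$ and improve on $r$.

The optimality conditions of this linear program give multipliers $a_l\in\mathbb R$ and $b_j\in\mathbb R$ such that

$$D_i=-\sum_{l\in S\setminus\{i\}}a_lD_l+\sum_{j\notin S}b_jD_j,\qquad b_j\langle D_j,r\rangle=|b_j| .$$

Extend $a$ and $b$ by zeros. Then item 2 holds, and $r$ is a witness for $b$.

Pairing the identity $Db=Da+D_i$ with $r$ gives

$$\|b\|_1=\sum_ja_j+1-\delta_i. \tag{7}$$

Pairing it with $r_l$, for $l\in S\setminus\{i\}$, gives

$$\|b\|_1\ge\langle Db,r_l\rangle=\sum_ja_j+1-a_l\delta_l .$$

Comparing the two, $a_l\delta_l\ge\delta_i\ge\delta_l$, so $a_l\ge1$. This proves item 1 and shows that $r$ is a witness for $a$, which completes item 3. Finally, (7) now reads $\|b\|_1-\|a\|_1=1-\delta_i\in[-1,1)$, which gives item 4. ∎

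### B.2 Every overcomplete dictionary

*Proof of Theorem 4.1.* By (F1) there is an obstruction with $k+1$ non-zeros. Apply Lemma 4.4 to it, and set

$$\theta=\frac1{4\|D\|_2\|a\|_2},\qquad x=\theta Da+\lambda r,\qquad v=\theta\sigma_iD_i .$$

Then $x+v=\theta Db+\lambda r$. By (2), $\varphi(x)=\theta a$ and $\varphi(x+v)=\theta b$. These codes have disjoint supports. The vector $a$ has $k$ non-zeros, each of magnitude at least one, so

$$\|\varphi(x+v)-\varphi(x)\|_2\ge\|\varphi(x)\|_2\ge\theta\sqrt k=\sqrt k\,\|v\|_2 .$$

In particular $L(D)^2\ge k$. If $\lambda\le\lambda_0$, then $\|x\|_2\le\frac14+\frac12$ and $\|v\|_2\le\frac14$, so both inputs lie in the unit ball.

It remains to bound $k$ from below. The vector $h=a+\sigma_ie_i-b$ is a non-zero element of the kernel of $D$. By item 4 of the lemma,

$$\|h\|_1\le2\|h_S\|_1,\qquad |S|=k+1 .$$

From $\langle D_j,Dh\rangle=0$ we get $|h_j|\le\mu(\|h\|_1-|h_j|)$, that is, $|h_j|\le\frac{\mu}{1+\mu}\|h\|_1$. Summing over $S$ gives $1\le2(k+1)\mu/(1+\mu)$, and so $k\ge(1-\mu)/(2\mu)$.

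Similarly, (5) and the Cauchy–Schwarz inequality give

$$(1-\eta_s)\|h\|_2^2\le\frac{\eta_s}{s-1}\|h\|_1^2\le\frac{4\eta_s(k+1)}{s-1}\|h\|_2^2 .$$

Since $\eta_s\ge\mu>0$, this is the remaining bound in (3). ∎

### B.3 Almost every classifier

*Proof of Theorem 4.2.* By enlarging $C$ we may assume that $s\ge200$. Then (3) gives $k\ge s/5\ge40$. Also $s\le d$, because $\eta_s<1$. Write $w=g/\sqrt p$ with $g\sim N(0,I_p)$. By Gaussian concentration, $\|w\|_2\le2$ except with probability $e^{-p/2}$.

Before drawing $g$, order the obstructions in any way, and fix for each one a tuple $(i,a,b,r)$ from Lemma 4.4. For such a tuple put

$$A=\|a\|_1,\qquad h=a+\sigma_ie_i-b,\qquad H=\frac{\|h\|_1}{\sqrt{s-1}} .$$

By (F1), $A\ge k\ge s/5\geq 40$. Item 4 of the lemma, and (5) applied to the kernel vector $h$ with $\eta=1/2$, give

$$0.975A\le\|b\|_1\le1.025A,\qquad \|b\|_2\le\|h\|_2\le H\le\frac{3A}{\sqrt s}. \tag{8}$$

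**Step 1: selecting an obstruction.** Let $\pi_j=\operatorname{sign}(g_j)$ if $|g_j|>0.6$, and $\pi_j=0$ otherwise. Each $\pi_j$ is non-zero with probability greater than $0.54$. By Hoeffding's inequality, $\pi$ has more than $p/2\ge d$ non-zeros, except with probability $e^{-0.0032p}$. In that case $\pi$ is inaccessible by (F2), so $\sigma\preceq\pi$ for some obstruction $\sigma$.

Let $E_\sigma$ be the event that $\sigma$ is the first obstruction with $\sigma\preceq\pi$. These events are disjoint. On $E_\sigma$, the vector $a$ attached to $\sigma$ satisfies

$$\langle g,a\rangle\ge0.6A. \tag{9}$$

**Step 2: the effect of the selection on $b$.** Fix $\sigma$ with $\Pr(E_\sigma)>0$, and let $S$ be its support. The event $E_\sigma$ depends only on $\pi$. It continues to hold if an entry $\pi_j$ with $j\notin S$ is changed to zero. Indeed, this change keeps $\sigma\preceq\pi$ and creates no new relation $\sigma'\preceq\pi$.

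For $j\in\operatorname{supp}b$, which is disjoint from $S$, put $\xi_j=\operatorname{sign}(b_j)g_j$. Condition on $E_\sigma$ and on all coordinates of $g$ other than $g_j$. The permitted values of $\pi_j$ include zero. Hence $\xi_j$ is a standard normal variable conditioned to lie in one of the four intervals

$$[-0.6,0.6],\qquad(-\infty,0.6],\qquad[-0.6,\infty),\qquad\mathbb R .$$

Let $\psi_1(\xi)=\xi$ and $\psi_2(\xi)=\min\{\xi,0\}$. Both have their largest mean on the third interval. With $\phi$ and $\Phi$ the normal density and distribution function, these largest means are

$$\frac{\phi(0.6)}{\Phi(0.6)}<0.46=:m_1,\qquad -\frac{\phi(0)-\phi(0.6)}{\Phi(0.6)}<-0.09=:m_2 .$$

The four laws are fixed and sub-Gaussian. So there is an absolute constant $C_0$ such that, under each of them,

$$\mathbb E\,e^{\gamma(\psi_\ell(\xi)-m_\ell)}\le e^{C_0\gamma^2}\qquad(\gamma\ge0,\ \ell=1,2).$$

This bound holds whatever the values of the other coordinates. We can therefore remove the factors of a product one at a time, and obtain

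$$\mathbb E\Big[\exp\Big(\gamma\sum_{j\in\operatorname{supp}b}|b_j|\big(\psi_\ell(\xi_j)-m_\ell\big)\Big)\ \Big|\ E_\sigma\Big]\le e^{C_0\gamma^2\|b\|_2^2}.$$

By (8), $\|b\|_1/\|b\|_2\ge\sqrt s/4$. Chernoff's bound then shows that, for an absolute constant $c_1>0$ and with conditional probability at least $1-2e^{-c_1s}$,

$$\sum_{j\in\operatorname{supp}b}|b_j|\psi_\ell(\xi_j)\le(m_\ell+0.04)\|b\|_1\qquad(\ell=1,2).$$

Let $b^-$ be the restriction of $b$ to $\{j:g_jb_j<0\}$. The two sums above are $\langle g,b\rangle$ and $\langle g,b^-\rangle$. Using (8),

$$\langle g,b\rangle\le0.52A,\qquad\langle g,b^-\rangle\le-0.04A. \tag{10}$$

Now sum over the disjoint events $E_\sigma$. With probability at least $1-e^{-0.0032p}-2e^{-c_1s}$, an obstruction is selected and its tuple satisfies (9) and (10).

**Step 3: reversing the label.** By (10) there is $\kappa\in(0,14]$ with $\kappa\langle g,b^-\rangle=-0.56A$. Put

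$$z=a+\kappa b^-,\qquad z'=b+\kappa b^- .$$

Then $\langle g,z\rangle\ge0.04A$ and $\langle g,z'\rangle\le-0.04A$. Also $Dz'=Dz+\sigma_iD_i$. The vector $r$ is a witness for both $z$ and $z'$, because $a$ and $b$ have disjoint supports and $b^-$ has the signs of $b$.

Entry by entry, $|z|$ and $|z'|$ are at most $15|h|$. By (5) and (8),

$$\|Dz\|_2^2\le\tfrac32\|z\|_2^2+\frac{\|z\|_1^2}{2(s-1)}\le450H^2\le\Big(\frac{64A}{\sqrt s}\Big)^2,$$

and the same holds for $z'$. Set

$$\theta=\frac{\sqrt s}{128A},\qquad x=\theta Dz+\lambda r,\qquad v=\theta\sigma_iD_i .$$

Since $\|\lambda r\|_2\le1/2$, both $x$ and $x+v=\theta Dz'+\lambda r$ lie in the unit ball. By (2) their codes are $\theta z$ and $\theta z'$. Therefore

$$f_w(x)\ge\frac{\sqrt{s/p}}{3200},\qquad f_w(x+v)\le-\frac{\sqrt{s/p}}{3200},\qquad\|v\|_2=\theta\le\frac{5}{128\sqrt s}.$$

As $p\ge s$, the failure probabilities add up to at most $Ce^{-cs}$. ∎

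*Proof of Corollary 4.3.* Let $\mathcal K$ be the set of $u\in\mathbb R^p$ for which $f_u$ is $(c\epsilon s/\sqrt p)$-Lipschitz on the unit ball. Since $f_u$ is linear in $u$, this set is closed, convex and symmetric. Theorem 4.2 gives $\Pr(\epsilon w\in\mathcal K)\le Ce^{-cs}$.

Anderson's (1955) inequality states that $\Pr(w_0+G\in\mathcal K)\le\Pr(G\in\mathcal K)$ for every centered Gaussian vector $G$ and every symmetric convex set $\mathcal K$. Apply it with $G=\epsilon w$. ∎

## C Robustness Certificate

*Proof of Lemma 5.2.* Let $z=\varphi(x)$, $z'=\varphi(x+v)$ and $h=z'-z$, and let $r,r'$ be the witnesses given by (2). Write $\nu=\|v\|_2$, $\alpha=\|Dh\|_2$ and $\tau=\tau_s(x)$. Let $I$ be a set of $p-s$ indices attaining the gap.

Since $\lambda(r'-r)=v-Dh$,

$$\lambda\sum_jh_j\langle D_j,r'-r\rangle=\langle Dh,v\rangle-\alpha^2\le\alpha(\nu-\alpha).$$

Every summand is nonnegative, because $\langle D_j,r\rangle$ and $\langle D_j,r'\rangle$ are subgradients of $|\cdot|$ at $z_j$ and $z'_j$. For $j\in I$ we have $\lambda|\langle D_j,r\rangle|\le\lambda-\tau$. Hence $z_j=0$ and $h_j\langle D_j,r'\rangle=|h_j|$, so index $j$ contributes at least $\tau|h_j|$ to the left side. It follows that

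$$\tau\|h_I\|_1\le\alpha(\nu-\alpha),$$

and in particular $\alpha\le\nu$.

We have both $\alpha(\nu-\alpha)\le\nu^2/4$ and $\alpha(\nu-\alpha)\le(\nu^2-\alpha^2)/2$. Multiplying these bounds and substituting in (6),

$$(1-\eta)\|h\|_2^2\le\alpha^2+\frac{2\eta}{t\tau^2}\cdot\frac{\nu^2(\nu^2-\alpha^2)}{8}=\alpha^2+\frac{\nu^2}{R^2}(\nu^2-\alpha^2)\le\nu^2\max\Big\{1,\frac{\nu^2}{R^2}\Big\}.$$

This is (4). ∎

*Proof of Theorem 5.1.* If $\nu=\|v\|_2<\min\{\nu_0,\sqrt{\nu_0R}\}$, then $\nu\max\{1,\nu/R\}<\nu_0$. Lemma 5.2 gives $\|\varphi(x+v)-\varphi(x)\|_2<\rho_x/c_W$. For every $j\ne y$, therefore,

$$\langle W_y-W_j,\varphi(x+v)\rangle\ge\rho_x-c_W\|\varphi(x+v)-\varphi(x)\|_2>0 .\qquad ∎$$

## D Details of the Examples

*Proof of Proposition 6.1.* Distinct atoms have inner product $-1/d$, and the range of $D^T$ is the set of vectors with zero sum. A sign vector is thus accessible exactly when its zero entries can be filled in from $[-1,1]$ so that the total is zero. This is always possible with at most $d/2$ non-zeros. It is impossible with $d/2+1$ entries equal to one. Hence $k=d/2$.

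Since $d+1$ is odd, no vector with zero sum has all its entries equal to $\pm1$. All minimizers at a given input have the same residual, so they are supported on a common set of at most $d$ atoms. The Gram matrix of any $m\le d$ atoms has least eigenvalue $1-(m-1)/d\ge1/d$. The minimizer is therefore unique.

By (2), the finitely many polyhedra

$$\{Dz+\lambda r:\ \operatorname{sign}(z)\preceq\sigma,\ r\text{ a witness for }\sigma\},\qquad\sigma\text{ accessible},$$

cover $\mathbb R^d$. On the polyhedron of a vector $\sigma$ with support $S$, the code vanishes off $S$ and equals $(D_S^TD_S)^{-1}(D_S^Tx-\lambda\sigma_S)$ on $S$. This map is $\sqrt d$-Lipschitz. Every segment splits into finitely many closed subsegments, each contained in one polyhedron, so $L(D)\le\sqrt d$. ∎

*Proof of Proposition 6.2.* Put $\mu=(1-K^{-2})/(n-1)$ and

$$G=(1+\mu)I_n-\mu\mathbf 1\mathbf 1^T .$$

This matrix has unit diagonal. It satisfies $G\mathbf 1=K^{-2}\mathbf 1$, and its other eigenvalues equal $1+\mu$. Let $B=G^{1/2}$. Let $D$ be the orthogonal sum of $B$ and a simplex dictionary of even dimension at least $1/\mu$.

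The dictionary $D$ is overcomplete. Its Lasso problem splits into two problems with unique solutions. Its coherence is $\mu$, so $\eta_{s+t}\le(s+t-1)\mu$, and any $s+t$ atoms of $B$ give equality. Since $n\ge2(s+t)$, this value is below $1/2$.

Take $x=0$, so that $\varphi(x)=0$ and $\tau_s(x)=\lambda$. Working in the first block, let $r=K^2B\mathbf 1$ and $v=2\lambda r$. Then $B^Tr=\mathbf 1$ and $\|r\|_2=K\sqrt n$. Since $v=B(\lambda K^2\mathbf 1)+\lambda r$, the condition (2) gives $\varphi(v)=\lambda K^2\mathbf 1$. Consequently

$$\|v\|_2=2\lambda K\sqrt n,\qquad\|\varphi(v)-\varphi(0)\|_2=\frac K2\|v\|_2,\qquad\frac{\|v\|_2}{R}=K\sqrt{n\mu\cdot\frac{s+t-1}{t}} .$$

Here $n\mu\in[3/4,4/3]$ and $(s+t-1)/t\in[1,2]$, so $K/2\le\|v\|_2/R\le2K$. The right side of (4) is at most $2\sqrt2K\|v\|_2$, which is less than six times the left side. ∎
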